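# Inconsistency of the BIC for a multilayer perceptron with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the number $k$ of hidden units of a one-hidden-layer perceptron (MLP) by penalized likelihood, with Gaussian noise of known variance, bounded weights and a known bound on $k$. Rynkiewicz stated that the Bayesian information criterion (BIC) is consistent under assumptions of identifiability, sixth moments and linear independence. We give a model which satisfies all these assumptions and in which the BIC overestimates $k$ with probability tending to one. Its transfer function is explicit and analytic, but not sigmoidal, and its inputs follow a Student law. Among increasing penalties of the form $\omega(k)\log n$, the smallest order which is consistent throughout this class of models is $k^2\log n$. The BIC becomes consistent if one also assumes that the Fisher information of the smallest true network is invertible.

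## 1 Introduction

The size of a feed-forward network is often chosen with an information criterion such as the BIC of Schwarz [17], which charges $\frac12\log n$ for each parameter. Redundant hidden units make the Fisher information singular, so this practice needs its own justification. For unbounded weights, Fukumizu [4] showed that the likelihood ratio can reach the order $\log n$, and Hagiwara and Fukumizu [7] related this growth to the size of the weights. For bounded weights, Rynkiewicz [13, 14] stated that every penalty of order $o(n)$ with diverging increments is consistent, the BIC in particular.

This statement agrees with what is known for other singular models. The BIC is consistent for compact mixture models (Keribin [9]), and for location mixtures the order $\log\log n$ suffices (Gassiat and van Handel [6]). Drton and Plummer [2] and Mendes [10] give further consistency results. Penalties which grow faster than the dimension appear as sufficient conditions, for instance for hidden Markov models in Gassiat and Boucheron [5]. We know of no earlier example of an identifiable, well-specified MLP with bounded weights for which the BIC fails.

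Our main result is such an example, under the assumptions of [13]. A *fixed* number of extra units raises the log-likelihood by a multiple of $k^0\log n$, where the true width $k^0$ is as large as we wish. Hence no multiple of the BIC is consistent in all these models, and the penalty must be quadratic in the width. We also prove that a quadratic penalty is enough.

The true network is built from groups of six units. Each group can be deformed, and the first terms of all these deformations lie in one space of small dimension. At the true width, a definite second order term prevents the deformations. A few extra units cancel the first terms for all the groups at once, and the true units are then free to fit the noise.

Several ingredients are classical. Lower bounds from many nearly independent scores go back to Hartigan [8] and Fukumizu [4]. Identification at second order is studied by Rotnitzky et al. [11], and it resembles the second order rigidity of frameworks (Connelly and Whiteley [1]). Our sufficient penalty follows the principle of [5]: each increment pays for the whole of the larger model.

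## 2 The model

### 2.1 The regression function

An MLP with $k$ hidden units computes, for $x\in\mathbb R^d$,
$$F_\theta(x)=\beta+\sum_{i=1}^k a_i\phi(b_i+w_i^Tx).$$
Throughout, $\phi$ and its first three derivatives are bounded. Given $0<\eta<B$ and a maximal width $M$, the parameter sets are
$$\Theta_k=\{\theta:\ |\beta|,|a_i|,|b_i|\le B,\ \ \eta\le\|w_i\|\le B\},\qquad 1\le k\le M .$$

We observe $Y_t=F_{\theta^0}(X_t)+\varepsilon_t$ for $1\le t\le n$. The $X_t$ are i.i.d. with an everywhere positive density $q$. The $\varepsilon_t$ are i.i.d. centered Gaussian and independent of the inputs. Their variance is known, and we normalize it to 1. The true width $k^0$ is the least $k$ for which $\Theta_k$ realizes the regression function, and $\theta^0\in\Theta_{k^0}$.

### 2.2 Likelihood ratio of the model

For a function $h$, let $\|h\|_2$ be its norm in $L^2(q)$, and put
$$|h|_n^2=\sum_{t=1}^n h(X_t)^2,\qquad \langle\varepsilon,h\rangle=\sum_{t=1}^n\varepsilon_th(X_t).$$
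With $\Delta_\theta=F_\theta-F_{\theta^0}$, the log-likelihood ratio and its maximum are
$$L_n(\theta)=\langle\varepsilon,\Delta_\theta\rangle-\tfrac12|\Delta_\theta|_n^2,\qquad \Lambda_n(k)=\max_{\theta\in\Theta_k}L_n(\theta).$$
Constants $C$ may depend on the model and on $\theta^0$, but not on $n$. "With high probability" means with probability tending to one.

## 3 Penalties which identify the architecture of the MLP

Let $\hat k$ maximize $\Lambda_n(k)-p_n(k)$ over $1\le k\le M$. The assumptions of [13] are as follows.

- **H-1:** Two networks compute the same function only if they have the same $\beta$ and the same measure $\sum_i a_i\delta_{(b_i,w_i)}$.
- **H-2:** $E\|X\|^6<\infty$.
- **H-3:** Writing $t_i=b_i^0+{w_i^0}^Tx$, the functions
$$x_jx_l\phi''(t_i),\quad \phi''(t_i),\quad x_j\phi'(t_i),\quad \phi'(t_i)\qquad(1\le l\le j\le d,\ 1\le i\le k^0)$$
are linearly independent in $L^2(q)$.
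- **H-4:** $p_n$ is increasing, $p_n(k)/n\to0$, and $p_n(k)-p_n(k')\to\infty$ for $k>k'$.

The BIC corresponds to $p_n(k)=\frac{d+2}2k\log n$. Our example uses the transfer function
$$\phi=\psi g,\qquad \psi(t)=\frac{1+\sin2\pi t-\cos2\pi t}{2\pi},\qquad g(t)=\frac1t-\frac1{t-1}+\frac1{t-4}.\tag{1}$$
It is entire, and it is bounded on $\mathbb R$ together with each of its derivatives.

**Theorem 3.1.** *Let $\phi$ be given by (1), and let $X$ have $d\ge1$ independent Student coordinates with $\nu>6$ degrees of freedom. Put*
$$r=\lfloor\nu/2\rfloor+1,\qquad m=12(r+1),\qquad\gamma=\frac2{(\nu+2)(\nu+4)}.$$
*For every $J\ge1$ there is a true network of width $k^0=6(r+2)J$ with the following properties. If $\eta<1$, $B$ is large enough and $M\ge k^0+m$, then H-1, H-2 and H-3 hold, and*
$$\Lambda_n(k^0)=O_P(1),\qquad \Lambda_n(k^0+m)\ge(\gamma J-o_P(1))\log n .$$
*Consequently $P(\hat k>k^0)\to1$ for every penalty satisfying H-4 and*
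$$\limsup_{n\to\infty}\frac{p_n(k^0+m)-p_n(k^0)}{\log n}<\gamma J.$$

**Theorem 3.2.** *Let $\phi$ be any bounded function with $K\ge3$ bounded derivatives, and assume $E\|X\|^{2K}<\infty$. Let $k\ge k^0$.*

*(a) We have $\Lambda_n(k)\le\big(\frac{(d+1)k}{2K}+o_P(1)\big)\log n$.*

*(b) Assume also H-1, and that the Fisher information of the model $\Theta_{k^0}$ is invertible at $\theta^0$. Then*
$$\Lambda_n(k)\le\Big(\frac{(d+2)(k-k^0)}{2K}+o_P(1)\Big)\log n,$$
*and the BIC is consistent. The information is invertible if the family in H-3 remains independent when the functions $x_j\phi''(t_i)$ are added to it.*

**Corollary 3.3.** *Fix $d$. The penalty $\frac{d+1}6k^2\log n$ is consistent in every model of Section 2 satisfying H-2. Conversely, if $\omega$ is strictly increasing and $\omega(k)\log n$ is consistent in every such model satisfying H-1, H-2 and H-3, then $\liminf_{k\to\infty}\omega(k)/k^2>0$.*

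**Remarks.**

1. Take $d=1$, $\nu=7$ and $J=4500$. Sixty extra units then gain more than $90.9\log n$, while the BIC charges $90\log n$ for them. Here $k^0=162000$, which is below the bound $M=10^6$ suggested in [13].
2. Theorem 3.1 contradicts the theorems of [13, 14]. The later papers [12, 15] include $1$ and the functions $\phi(t_i)$ in their independence assumptions, and our example does not satisfy those.
3. If all the derivatives of $\phi$ are bounded and $X$ has all moments, Theorem 3.2(a) gives $\Lambda_n(k)=o_P(\log n)$. So an example with the function (1) needs an infinite moment. Theorem 3.1 allows any finite number of finite moments.

We begin the proofs with a covering lemma, which yields Theorem 3.2. We then construct the example and study it at the widths $k^0$ and $k^0+m$.

### 3.1 Upper bounds for the likelihood ratio

By the uniform law of large numbers, $n^{-1}|\Delta_\theta|_n^2\to\|\Delta_\theta\|_2^2$ and $n^{-1}L_n(\theta)\to-\frac12\|\Delta_\theta\|_2^2$, uniformly on $\Theta_k$. Compactness gives two consequences. First, $P(\hat k<k^0)\to0$ whenever $p_n(k)=o(n)$. Second, for $k\ge k^0$, a maximizer $\hat\theta$ of $L_n$ on $\Theta_k$ approaches the set $\{\theta:\Delta_\theta=0\}$ in probability.

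**Lemma 3.4.** *Under the assumptions of Theorem 3.2(a):*

*(i) With high probability, $|\Delta_{\hat\theta}|_n^2\le C\log n$.*

*(ii) Let $A_n\subset\Theta_k$ depend only on the inputs. Suppose that, with high probability, the vectors $(b_i,w_i)_{i\le k}$ of its elements are covered by $N_n$ balls of radius $\varrho_n$. Then*
$$\sup_{A_n}L_n\le\log N_n+O_P\Big(1+\sqrt{\log N_n}+\varrho_n^K\sqrt{n\log n}\Big).$$

*Proof.* The Lipschitz constants of $L_n(\theta)$ and $|\Delta_\theta|_n^2$ are $O_P(n)$. At a cost $o_P(1)$, we may therefore replace any subset of $\Theta_k$ by an $n^{-2}$-net inside it, with at most $n^C$ points. We argue conditionally on the inputs.

(i) We have $Ee^{L_n(\theta)/2}=e^{-|\Delta_\theta|_n^2/8}$. By Markov's inequality and a union bound, with high probability no point of the net satisfies both $L_n(\theta)\ge-1$ and $|\Delta_\theta|_n^2\ge C\log n$, if $C$ is large. Since $L_n(\hat\theta)\ge0$, the claim follows.

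(ii) Expand each unit to order $K-1$ in $(b_i,w_i)$ at the center of a ball. On that ball, $\Delta_\theta$ differs by at most $C\varrho_n^K(1+\|x\|^K)$ from an element of a fixed linear space of bounded dimension. Let $\Pi$ be the orthogonal projection on the corresponding subspace of $\mathbb R^n$. Then
$$L_n(\theta)\le\tfrac12|\Pi\varepsilon|^2+\langle\varepsilon,\Delta_\theta-\Pi\Delta_\theta\rangle .$$
The first term is half a chi-square variable with boundedly many degrees of freedom. Its maximum over the balls is at most $\log N_n+O_P(1+\sqrt{\log N_n})$. The second term is Gaussian, with standard deviation uniformly $O_P(\varrho_n^K\sqrt n)$. A union bound over the net concludes. ∎

*Proof of Theorem 3.2.* Put $\varrho_n=n^{-1/(2K)}$. Part (a) is Lemma 3.4(ii) with $A_n=\Theta_k$ and $N_n\le C\varrho_n^{-(d+1)k}$.

For (b), invertibility means that the partial derivatives of $F_\theta$ at $\theta^0$ are linearly independent. In particular the true units are distinct and their output weights are nonzero.

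Let $\theta^*\in\Theta_k$ satisfy $\Delta_{\theta^*}=0$. By H-1, for each true unit we can select a unit of $\theta^*$ with the same $(b,w)$ and a nonzero output weight. Write $\theta=(\theta_1,\theta_2)$, where $\theta_1$ contains $\beta$ and the selected units. The derivatives with respect to $\theta_1$ are independent at $\theta^*$, and all second derivatives are bounded by $C(1+\|x\|^2)$. By the law of large numbers there is a ball around $\theta^*$ on which, with high probability,
$$\|\theta_1-\theta_1'\|\le C\big(n^{-1/2}|\Delta_\theta-\Delta_{\theta'}|_n+\|\theta_2-\theta_2'\|\big)\quad\text{for all }\theta,\theta' .$$

Finitely many such open balls cover $\{\Delta_\theta=0\}$. Let $A_n$ be the set of $\theta\in\Theta_k$ in these balls with $|\Delta_\theta|_n^2\le C\log n$. It contains $\hat\theta$ with high probability. Partition the range of $\theta_2$ into cubes of side $\varrho_n$. The last inequality shows that $A_n$ is covered by $C\varrho_n^{-(d+2)(k-k^0)}$ balls of radius $C\varrho_n$, and Lemma 3.4(ii) gives the bound. Since $\Lambda_n(k^0)\ge0$ and $K>1$, the BIC is consistent.

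Finally, assume the enlarged form of H-3. All $a_i^0$ are nonzero by minimality. A null vector of the information therefore gives a nontrivial identity
$$\lambda_0+\sum_i\big(\lambda_i\phi(t_i)+P_i(x)\phi'(t_i)\big)=0$$
with affine $P_i$. Its derivative in $x_j$ is
$$\sum_i\big(w_{ij}^0P_i\phi''(t_i)+(\lambda_iw_{ij}^0+\partial_jP_i)\phi'(t_i)\big)=0.$$
As $w_i^0\ne0$, independence gives $P_i=0$, then $\lambda_i=0$ and $\lambda_0=0$, a contradiction. ∎

### 3.2 A group of six units which can be deformed

From now on $\phi$ is given by (1). Write $e(t)=\exp(2\pi\mathrm it)$ and $\kappa=1-\mathrm i$, so that $\psi'(t)=\operatorname{Re}\kappa e(t)$. For real $x$, define
$$S(x;\tau,w)=\frac{\psi(w(x-\tau))}{x-\tau}=\int_0^w\psi'(\xi(x-\tau))\,d\xi.\tag{2}$$
Since $\psi$ has period 1, we have $\phi(x)=S(x;0,1)-S(x;1,1)+S(x;4,1)$. This proves the regularity stated after (1).

The functions $\psi,\psi',\psi''$ are a basis of the span of $1,\sin2\pi x,\cos2\pi x$, with $1=2\pi\psi+\psi''/(2\pi)$. They are therefore linearly independent over the rational functions.

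For $z\in\{\pm1,\pm3,\pm4\}$, let $g_z(x)=\operatorname{sgn}(z)g(x-z)$. Its poles are $\tau=z,z+1,z+4$, and its residues $\epsilon_{z\tau}=\pm1$ have sum $\operatorname{sgn}(z)$. The six functions form a cycle, in which the last column below is followed by the first.

| $z$ | $1$ | $4$ | $3$ | $-1$ | $-4$ | $-3$ |
|---|---|---|---|---|---|---|
| pole $o_z$ belonging to $g_z$ alone | $2$ | $8$ | $7$ | $-1$ | $-4$ | $-2$ |
| pole $\tau$ shared with the next column | $5$ | $4$ | $3$ | $0$ | $-3$ | $1$ |
| $v_z$ | $3$ | $-3$ | $-4$ | $4$ | $1$ | $-1$ |
| $D_\tau$ | $9$ | $12$ | $16$ | $4$ | $1$ | $-3$ |

The last two rows are definitions, and we also set $D_{o_z}=0$. One checks from the table that, at a pole $\tau$ shared by $z$ and $z'$,
$$\epsilon_{z\tau}+\epsilon_{z'\tau}=0,\qquad v_z(\tau-o_z)=v_{z'}(\tau-o_{z'})=D_\tau\ne0.\tag{3}$$
Moreover,
$$\mu_p:=\sum_z\operatorname{sgn}(z)v_z^p=\begin{cases}-2\cdot4^p,&p\text{ odd},\\ 2(3^p-1),&p\text{ even},\end{cases}$$
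so $\mu_p\neq0$ for every $p\ge1$.

**Lemma 3.5.** *Let $P_z$ be polynomials such that $\sum_zP_z(x)g_z(x-c)$ has no pole.*

*(i) If the $P_z$ are constant, they vanish.*

*(ii) If they are affine, then $P_z(x)=\lambda v_z(x-c-o_z)$ for a common $\lambda$.*

*(iii) If they belong to $\operatorname{span}(1,x^2)$ and $|c|$ exceeds an absolute constant, they vanish.*

*Proof.* The absence of poles means that $P_z(c+o_z)=0$, and that $P_z(c+\tau)=P_{z'}(c+\tau)$ at each shared pole. With (3), this gives (i) and (ii).

In case (iii), write $P_z=\lambda_zv_z(x^2-(c+o_z)^2)$. The conditions at the shared poles become
$$\lambda_z(2c+\tau+o_z)=\lambda_{z'}(2c+\tau+o_{z'}).$$
With $y=2c$, the determinant of this cyclic system is
$$(y+7)(y+12)(y+10)(y-1)^2(y-7)-(y+13)(y+11)(y+2)(y-4)(y-5)(y+3).$$
The two products have different roots, so their difference is a nonzero polynomial. ∎

For small $s$, put $w_z(s)=1/(1+v_zs)$ and $u_z(s)=w_z(s)-1$. Define a network with six units by
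$$G_s(x)=\sum_z\operatorname{sgn}(z)\,w_z(s)\,\phi\big(w_z(s)(x-o_z)+o_z-z\big)=\sum_{z,\tau}\epsilon_{z\tau}S\big(x;\tau+sD_\tau,w_z(s)\big).$$
If every $w_z(s)$ is replaced by 1 in the last sum, we obtain $G_0$. Indeed, the shared poles cancel by (3) and the others do not move. Hence (2) gives
$$G_s(x)-G_0(x)=\sum_{z,\tau}\epsilon_{z\tau}\int_0^{u_z(s)}\psi'\big((1+u)(x-\tau-sD_\tau)\big)\,du.\tag{4}$$

Since $\tau$ is an integer, the integrand equals $\psi'(x+u(x-\tau)-(1+u)sD_\tau)$. We expand it, using $u_z(s)=-v_zs+v_z^2s^2+O(|s|^3)$, $\mu_1=-8$ and $\mu_2=16$. For an absolute constant $C_0$, we get
$$G_s(x)-G_0(x)=(8s+16s^2)\psi'(x)+s^2(8x+C_0)\psi''(x)+O\big(|s|^3(1+x^2)\big).\tag{5}$$
Thus, up to second order, the deformations of all the integer translates of $G_0$ lie in the same space
$$U=\operatorname{span}(\psi',\psi'',x\psi'').$$

### 3.3 The true network and the assumptions

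Let $\alpha_l=(-1)^{r+1-l}\binom{r+1}l$ for $0\le l\le r+1$. Choose integers $c_{jl}$, for $1\le j\le J$ and $0\le l\le r+1$, such that:

- their mutual distances exceed 12;
- $c_{jl}$ has the sign of $\alpha_l$;
- $8|c_{jl}|>|C_0|$, and Lemma 3.5(iii) applies to $c_{jl}$.

The true network is
$$F_{\theta^0}(x)=\sum_{j=1}^J\sum_{l=0}^{r+1}\alpha_lG_0(x_1-c_{jl}).$$
It has $6(r+2)J$ distinct units, all with nonzero output weights. The unit $i=(j,l,z)$ contributes the function $\phi_i=\psi g_i$ of $x_1$, where $g_i(x_1)=\alpha_lg_z(x_1-c_{jl})$. Different groups $(j,l)$ have no common pole, so Lemma 3.5 applies to each group separately.

**Lemma 3.6.** *H-1, H-2 and H-3 hold. In particular $k^0=6(r+2)J$, and $\theta^0$ is unique in $\Theta_{k^0}$ up to the order of the units.*

*Proof.* H-2 holds because $\nu>6$.

*H-1.* Suppose that $\beta+\sum_ia_i\phi(b_i+w_i^Tx)\equiv0$, where the sum is nonempty, the $(b_i,w_i)$ are distinct, and all $a_i$ and $w_i$ are nonzero. By restricting to a generic line through the origin, we may assume $d=1$. Letting $x\to\infty$ gives $\beta=0$.

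Put $\Gamma(\xi)=1-e(-\xi)+e(-4\xi)$. By (2), the Fourier transform of $\phi\in L^2(\mathbb R)$ is $\frac12\kappa\Gamma$ on $(0,1)$, is $\frac12\bar\kappa\Gamma$ on $(-1,0)$, and is zero elsewhere. Let $w=\max_i|w_i|$. On an interval of frequencies just below $w$, the identity becomes $\kappa\Sigma_++\bar\kappa\Sigma_-=0$, where
$$\Sigma_\pm(\xi)=\Gamma(\pm\xi/w)\sum_{i:\,w_i=\pm w}a_i\,e(\pm\xi b_i/w).$$
These are exponential sums with real coefficients. Distinct exponentials are independent on an interval, and $\kappa,\bar\kappa$ are independent over $\mathbb R$. So $\Sigma_+\equiv\Sigma_-\equiv0$. This forces $a_i=0$ whenever $|w_i|=w$, a contradiction.

*H-3.* First let $d=1$. Suppose that $\sum_i(Q_i\phi_i''+P_i\phi_i')=0$, with $Q_i\in\operatorname{span}(1,x^2)$ and $P_i$ affine. The coefficient of $\psi''$ gives $\sum Q_ig_i=0$, so all $Q_i$ vanish by Lemma 3.5(iii).

The coefficients of $\psi'$ and $\psi$ then give $\sum P_ig_i=0$ and $\sum P_ig_i'=0$. Differentiating the first identity and subtracting the second yields $\sum P_i'g_i=0$. By Lemma 3.5(i), the $P_i$ are constant. Applying it again to the first identity shows that they vanish.

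For $d\ge2$, regard a linear relation as a polynomial in $x_2,\dots,x_d$. The coefficients of degree zero and two are relations of the type just excluded. So are the coefficients of degree one, after multiplication by $x_1$. ∎

### 3.4 Reparameterization at the true width

**Lemma 3.7.** $\Lambda_n(k^0)=O_P(1)$.

*Proof.* For $s=(s_{jl})$ near zero, let $\theta(s)$ be the parameter of $\sum_{j,l}\alpha_lG_{s_{jl}}(x_1-c_{jl})$. This map is an immersion. Let $\mathcal T$ be its tangent space at $\theta^0$, and let $\mathcal Y$ be a complement of $\mathcal T$. Then $\theta=\theta(s)+y$, with $y\in\mathcal Y$, defines smooth coordinates near $\theta^0$.

Let $\dot F$ be the differential of $\theta\mapsto F_\theta$ at $\theta^0$, and regard $U$ as a space of functions of $x_1$. We claim that
$$\dot F\zeta\in U\iff \zeta\in\mathcal T.\tag{6}$$
The implication from right to left follows from (5). Conversely, suppose that
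$$\dot F\zeta=\lambda_0+\sum_i(\lambda_i\phi_i+P_i\phi_i')\in U,$$
where the affine function $P_i$ is the variation of $b_i+w_i^Tx$. The $\phi_i'$ are independent, so the $P_i$ depend only on $x_1$. The coefficient of $\psi'$ shows that $\sum P_ig_i$ is constant. By Lemma 3.5(ii), the $P_i$ coincide with those of an element of $\mathcal T$, and after subtracting this element we may assume $P_i=0$. The coefficient of $\psi$ now gives $2\pi\lambda_0+\sum\lambda_ig_i=0$. By Lemma 3.5(i), $\zeta=0$. This proves (6).

Let $T(s,y)$ be the second order Taylor polynomial of $\Delta_\theta$ in $(s,y)$. It takes its values in a fixed finite-dimensional subspace of $L^2(q)$, and
$$T(s,y)=T(s,0)+\dot Fy+O\big(\|y\|(\|s\|+\|y\|)\big).$$
By (5), $T(s,0)$ belongs to $U$. In the basis $(\psi',\psi'',x_1\psi'')$, its coordinate on $\psi''$ is
$$\sum_{j,l}\alpha_l(C_0-8c_{jl})s_{jl}^2 .$$
This quadratic form is negative definite by the choice of the $c_{jl}$. Together with (6), this gives $\|T(s,y)\|_2\ge(\|s\|^2+\|y\|)/C$ near zero.

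The Taylor remainder is at most $C\|\theta-\theta^0\|^3(1+\|x\|^3)$. By H-2 and the law of large numbers, with high probability,
$$|\Delta_\theta|_n\ge\sqrt n\,\|\theta-\theta^0\|^2/C$$
throughout a fixed neighborhood of $\theta^0$. After reordering its units, $\hat\theta$ converges to $\theta^0$ in probability. Lemma 3.4(i) then gives $\|\hat\theta-\theta^0\|\le n^{-1/5}$ with high probability. We conclude by Lemma 3.4(ii), with $K=3$, $N_n=1$ and $\varrho_n=n^{-1/5}$. ∎

By (5) and (6), the kernel of the Fisher information at $\theta^0$ is the hyperplane $\sum\alpha_ls_{jl}=0$ of $\mathcal T$. Its dimension is $k^0/6-1$, although the network is minimal and identifiable.

### 3.5 The likelihood ratio with $m$ extra units

**Lemma 3.8.** $\Lambda_n(k^0+m)\ge(\gamma J-o_P(1))\log n$.

*Proof.* We use only networks which depend on $x_1$, so we may take $d=1$. The Student density satisfies $|x|^{\nu+1}q(x)\uparrow C_\nu\in(0,\infty)$ as $|x|\to\infty$. Define
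$$H_z(y)=\kappa\operatorname{sgn}(z)\frac{(e(-v_zy)-1)^{r+1}}{2\pi\mathrm iy},\qquad V=\frac{C_\nu}2\sum_z\int_{\mathbb R}\frac{|H_z(y)|^2}{|y|^{\nu+1}}\,dy .$$
We have $|H_z(y)|\le C\min(1,|y|^r)$ and $2r>\nu$, so $0<V<\infty$. Define two scales $\rho$ and $\delta$ by
$$n\rho^{\nu+4}=1,\qquad nV\delta^{\nu+2}=2\gamma\log n .$$
Then $\rho/\delta=n^{\gamma+o(1)}$. Let $\mathcal S$ be a grid of step $\delta\log n$ in $[\rho,1.1\rho]$. Split it into disjoint sets $\mathcal S_1,\dots,\mathcal S_J$, each with $n^{\gamma+o(1)}$ points. All the estimates below are uniform in $\mathbf s=(s_1,\dots,s_J)\in\prod_j\mathcal S_j$.

*Step 1: moving the true units.* For a complex integrable function $h$, put
$$\mathcal Fh(x)=\operatorname{Re}\Big(\kappa\,e(x)\int e(ux)h(u)\,du\Big).$$
We use oriented indicators, so that $\mathbf 1_{[0,a]}=-\mathbf 1_{[a,0]}$ for $a<0$. For a fixed real $c$, formula (4) reads $G_s(x-c)-G_0(x-c)=\mathcal Fh_{s,c}(x)$, where
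$$h_{s,c}(u)=\sum_{z,\tau}\epsilon_{z\tau}\mathbf 1_{[0,u_z(s)]}(u)\,e\big(-(1+u)(c+\tau+sD_\tau)\big).$$
This function is supported in $|u|\le C|s|$, and
$$\Big\|h_{s,c}-e(-c)\sum_z\operatorname{sgn}(z)\mathbf 1_{[0,u_z(s)]}\Big\|_{L^1}\le Cs^2.\tag{7}$$

In the group $(j,l)$ of the true network, replace $G_0$ by $G_{s_j+l\delta}$. We have $u_z(s_j+l\delta)=u_z(s_j)-v_zl\delta+O(\rho\delta)$. By (7), the regression function changes by $\sum_jW_{s_j}+\mathcal Fh$. Here $h$ is supported in $[-C\rho,C\rho]$, $\|h\|_{L^1}\le C\rho^2$, and
$$W_s(x)=\mathcal F\Big(\sum_{z,l}\operatorname{sgn}(z)\alpha_l\mathbf 1_{[0,u_z(s)-v_zl\delta]}\Big)(x)=\delta\operatorname{Re}\sum_ze(w_z(s)x)H_z(\delta x).$$
The last equality follows from the binomial formula.

*Step 2: cancelling the remainder.* Add to the network the function
$$\sum_{c\in\{0,1/4\}}\ \sum_{l=1}^r\lambda_{cl}\big(G_{l\rho}(x-c)-G_0(x-c)\big),\qquad\lambda_{cl}\in\mathbb R .$$
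It uses $2(r+1)$ groups, that is $m$ units, whatever the value of $J$. It replaces $h$ by $\tilde h=h+\sum\lambda_{cl}h_{l\rho,c}$.

For $1\le p\le r$, let $\mathcal M_p(h)=\rho^{-p}\int u^{p-1}h(u)\,du$. By (7),
$$\mathcal M_p(h_{l\rho,c})\longrightarrow e(-c)\,\mu_p\,(-l)^p/p .$$
The matrix $(l^p)_{1\le l,p\le r}$ is invertible, the $\mu_p$ are nonzero, and $e(-c)$ takes the values $1$ and $-\mathrm i$. So the real-linear map
$$\mathbb R^{2r}\to\mathbb C^r,\qquad \lambda\mapsto\Big(\sum_{c,l}\lambda_{cl}\mathcal M_p(h_{l\rho,c})\Big)_{p\le r}$$
converges to an invertible map. Since $\mathcal M_p(h)=O(\rho)$, we can choose $\lambda_{cl}=O(\rho)$ so that the moments of $\tilde h$ of orders $0,\dots,r-1$ vanish. We still have $\|\tilde h\|_{L^1}\le C\rho^2$, with support in $[-C\rho,C\rho]$.

For large $n$ we have thus built $\theta_{\mathbf s}\in\Theta_{k^0+m}$ with $\Delta_{\theta_{\mathbf s}}=\sum_jW_{s_j}+R_{\mathbf s}$, where $R_{\mathbf s}=\mathcal F\tilde h$. Taylor's formula for $u\mapsto e(ux)$ gives
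$$|R_{\mathbf s}(x)|\le C\rho^2\min(1,|\rho x|^r).$$
As $2r>\nu$, the square of this envelope has expectation $O(\rho^{\nu+4})=O(1/n)$. There are polynomially many $\mathbf s$. Markov's inequality and a Gaussian union bound therefore give
$$\max_{\mathbf s}|R_{\mathbf s}|_n=O_P(1),\qquad\max_{\mathbf s}|\langle\varepsilon,R_{\mathbf s}\rangle|=O_P(\sqrt{\log n}).\tag{8}$$

*Step 3: the functions $W_s$ are nearly orthogonal.* Put $q_\delta(y)=\delta^{-\nu-1}q(y/\delta)$. For $s,s'\in\mathcal S$, the change of variable $y=\delta x$ gives
$$E(W_sW_{s'})=\frac{\delta^{\nu+2}}2\operatorname{Re}\sum_{z,z'}\int\Big[e\Big(\tfrac{w_z(s)-w_{z'}(s')}\delta y\Big)H_z\overline{H_{z'}}+e\Big(\tfrac{w_z(s)+w_{z'}(s')}\delta y\Big)H_zH_{z'}\Big]q_\delta\,dy .$$
By dominated convergence, replacing $q_\delta(y)$ by $C_\nu|y|^{-\nu-1}$ changes each integral by $o(1)$, uniformly in the frequencies.

If $z\ne z'$, then $|v_zs-v_{z'}s'|\ge0.7\rho$. If $z=z'$ and $s\ne s'$, then $|s-s'|\ge\delta\log n$. Hence all the frequencies tend uniformly to infinity in absolute value, except the differences with $z=z'$ and $s=s'$. By the Riemann–Lebesgue lemma,
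$$nE(W_sW_{s'})=(2\gamma\mathbf 1_{s=s'}+o(1))\log n .$$

Since $\|W_s\|_\infty\le C\delta$, the variance of $\sum_tW_s(X_t)W_{s'}(X_t)$ is at most $C\delta^2\log n$. There are at most $(\rho/\delta)^2$ pairs $(s,s')$. By Chebyshev's inequality, the probability that one of these sums differs from its mean by more than 1 is $O(\rho^2\log n)=o(1)$. Thus, with high probability and uniformly in $s,s'$,
$$\sum_{t=1}^nW_s(X_t)W_{s'}(X_t)=(2\gamma\mathbf 1_{s=s'}+o(1))\log n.\tag{9}$$

*Step 4: fitting the noise.* Condition on inputs satisfying (9). The variables $\langle\varepsilon,W_s\rangle$ are centered Gaussian, with variances $(2\gamma+o(1))\log n$ and correlations $o(1)$.

Slepian's inequality [18] states that the maximum of standard Gaussian variables decreases stochastically when their correlations increase. Comparing with equicorrelated variables, we obtain for each $j$
$$\max_{s\in\mathcal S_j}\langle\varepsilon,W_s\rangle\ge(1-o_P(1))\sqrt{2\gamma\log n}\,\sqrt{2\log|\mathcal S_j|}=(2\gamma-o_P(1))\log n .$$
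Let $s_j$ attain this maximum. The $s_j$ are distinct, so (8) and (9) give $|\Delta_{\theta_{\mathbf s}}|_n^2=(2\gamma J+o_P(1))\log n$. Therefore
$$L_n(\theta_{\mathbf s})\ge(2\gamma J-\gamma J-o_P(1))\log n .\qquad∎$$

*Proof of Theorem 3.1.* Lemmas 3.6, 3.7 and 3.8 give the assumptions and the two estimates. Under the condition on the penalty, the criterion is larger at $k^0+m$ than at $k^0$ with high probability. Underestimation was excluded in Section 3.1. ∎

*Proof of Corollary 3.3.* If $k>k^0\ge1$, then $k^2-(k^0)^2\ge2k-1>k$. So the first assertion follows from Theorem 3.2(a) with $K=3$.

For the second, apply Theorem 3.1 with $\nu=7$, so that $k^0=36J$, $m=60$ and $\gamma=2/99$. Consistency and monotonicity force
$$\omega(36(J+2))-\omega(36J)\ge 2J/99\qquad\text{for all }J\ge1.$$
Summing over even $J$ and using monotonicity again gives $\liminf\omega(k)/k^2>0$. ∎

## 4 Conclusion

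Bounded weights, an analytic transfer function and identifiability do not ensure that the BIC finds the number of hidden units, even together with H-2 and H-3. The overfitting caused by a few extra units can be proportional to the size of the whole network. Over this class of models, the smallest consistent penalty of the form $\omega(k)\log n$ has order $k^2\log n$. We have not determined the best constant.

The example rests on a singular Fisher information in the smallest true model. When that matrix is invertible and H-1 and H-2 hold, the BIC is consistent. For sigmoidal networks, the invertibility at irreducible parameters is the theorem of Fukumizu [3], and identifiability up to signs is due to Sussmann [16].
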